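# Gaussian Process Behaviour in Wide Deep Networks with Arbitrary Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process limits of wide deep networks are proved under growth or moment conditions on the nonlinearity. In this paper we remove all such conditions. The weights are independent and Gaussian, and the nonlinearities are arbitrary measurable functions that may change with the layer and the width. We show that, provided the hidden layers keep distinct inputs apart, the network is close to a Gaussian process observed through latent variables that are independent from one input to the next. The error bound is the same for all nonlinearities. It follows that every continuous limit is Gaussian, and that the posterior learns nothing about the hidden covariances of new inputs. These results need a weak condition on the shape of the network, which we show to be sharp in two settings. For two hidden layers the condition is $\log H_2=o(\sqrt{H_1})$. For a common width $H$ it allows $(\frac12-\epsilon)\log H/\log\log H$ layers. Beyond these thresholds we construct networks in which every layer becomes infinitely wide and the limit is nevertheless a deep Gaussian process.

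## 1 Introduction

A wide network with random weights behaves like a Gaussian process. Neal (1996) showed this for one hidden layer. Matthews et al. (2018) proved it for any fixed depth, with the layers growing simultaneously at arbitrary rates, for continuous nonlinearities of at most linear growth. The result has an unwelcome side. A Gaussian process has a fixed kernel, so the limiting Bayesian network does not learn a representation.

Matthews et al. therefore ask how the behaviour can be avoided, and their analysis suggests two possibilities that keep independent Gaussian weights and wide layers. The first is to change the nonlinearity. They note that a suitable one gives activities of infinite variance, which defeats the central limit theorem, and they list infinite variance among the mechanisms that might discover features. The second is to change the relative widths. They point out that the speed at which one layer converges could in principle affect later layers, although under their assumptions it does not.

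We settle both questions. Infinite variance created by the nonlinearity produces only noise that is independent across inputs. The relative widths do matter, but only beyond a sharp threshold.

### 1.1 Our contributions

Our main result, Theorem 4, approximates the covariance matrices of all layers by a new *clipped recursion*. This is the usual kernel recursion with one change: each input carries its own random sequence of variances, independent of those of all other inputs. The error is polynomially small in the width and does not depend on the nonlinearities. The theorem therefore covers heavy tailed, very sparse and rapidly oscillating activities, all rescalings of the weights, and nonlinearities tuned to the data.

Two consequences follow. Any limit that is continuous in probability is a Gaussian process (Corollary 6). Conditioning on training data does not change the hidden covariances of new inputs (Corollary 7).

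There are two hypotheses, and neither can be dropped. The hidden layers must not make distinct inputs perfectly correlated. In addition, $\sqrt{H_\mu}$ must dominate the product of the logarithms of all later widths. Theorem 13 shows that this second condition is exact for two hidden layers, and that for equal widths it gives the critical depth with the correct constant. Past the threshold, later layers can amplify the vanishing fluctuations of an early layer into a latent Gaussian process.

We also give fixed smooth nonlinearities for which the layer by layer limit is Gaussian while the equal width network diverges (Proposition 8).

### 1.2 Related work

J. Lee et al. (2018) derived the Gaussian limit by taking the widths to infinity one at a time. The simultaneous limit of Matthews et al. has been extended to other architectures by Yang (2019) and to other weight distributions by Hanin (2023). Rates are given by Favaro et al. (2023), Celli and Peccati (2025) and Celli (2026), and posteriors are treated by Hron et al. (2020). All of these works constrain the nonlinearity. For a fixed regular nonlinearity the best of their rates are much faster than ours.

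The closest work is that of Long and Sedghi (2019). They prove convergence of the variance at one input for locally bounded nonlinearities of growth $\exp(o(u^2))$, and show that it can fail outside this class. We describe the joint law at several inputs with no such restriction.

Non-Gaussian limits are known for heavy tailed weights (Neal, 1996; Peluchetti et al., 2020), for dependent weights (H. Lee et al., 2023) and for bottlenecks, which give deep Gaussian processes (Damianou and Lawrence, 2013; Agrawal et al., 2020). In those models a few units matter at every input. Features can also be learnt when the likelihood is sharpened as the width grows (Papagiannouli et al., 2026), a regime our posterior result does not address.

The intuition behind our proof is that correlated Gaussian variables are rarely extreme together (Sibuya, 1960). We make it uniform using the hypercontractive inequality of Nelson (1973) and an entropy inequality of Shearer's type (Chung et al., 1986). The logarithmic scale on which averages of exponentials concentrate is classical (Ben Arous et al., 2005).

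## 2 The deep wide limit for arbitrary nonlinearities

### 2.1 Networks and their covariances

A network has $D$ hidden layers, widths $H_1,\dots,H_D\ge3$ and Borel nonlinearities $\phi_1,\dots,\phi_D:\mathbb R\to\mathbb R$. Its activations are

$$f^{(1)}_i(x)=\sum_j\epsilon^{(1)}_{ij}x_j+b^{(1)}_i,\qquad f^{(\mu+1)}_i(x)=\frac1{\sqrt{H_\mu}}\sum_{j=1}^{H_\mu}\epsilon^{(\mu+1)}_{ij}\phi_\mu\big(f^{(\mu)}_j(x)\big)+b^{(\mu+1)}_i ,$$

and its output is $f=f_1^{(D+1)}$. The weights $\epsilon$ are standard normal, the biases are $\mathcal N(0,C_b)$ with $C_b>0$ fixed, and all are independent. Any other weight variance can be absorbed into the inputs or the preceding nonlinearity.

Define $Q^{(1)}(x,x')=C_b+x\cdot x'$ and

$$Q^{(\mu+1)}(x,x')=C_b+\frac1{H_\mu}\sum_{j=1}^{H_\mu}\phi_\mu\big(f_j^{(\mu)}(x)\big)\,\phi_\mu\big(f_j^{(\mu)}(x')\big).\tag{1}$$

Given the earlier layers, the $f_j^{(\mu)}$ are independent centred Gaussian processes with covariance $Q^{(\mu)}$. Replacing each average in (1) by an expectation gives the usual *normal recursion*. We write $K_0^{(\mu)}$ for its solution when it is finite.

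Throughout, $Z$ is standard normal and $\|u\|_s=(\mathbb E|u(Z)|^s)^{1/s}$. We write $\langle u,v\rangle_\rho=\mathbb E[u(Z)v(Z')]$, where $Z,Z'$ are standard normal with correlation $\rho$.

### 2.2 The clipped recursion

In general the normal recursion is infinite, or is dominated by values that no unit ever takes. We repair it by clipping.

**Definition 1 (Clipping).** For a Borel function $\psi$ and $s\ge0$, let $[\psi]_s=\max(-\tau,\min(\psi,\tau))$, where $\tau\in[0,\infty]$ is the largest level for which $\|[\psi]_s\|_2^2\le s$.

If this level is finite then $\|[\psi]_s\|_2^2=s$, by continuity.

**Definition 2 (Clipped recursion).** Pass each input $x$ through its own independent copy of the network, and let $R_\mu(x)$ be the value of $Q^{(\mu)}(x,x)$ in that copy. We call $R(x)=(R_\mu(x))_{\mu\le D+1}$ the *variance path* of $x$. Put

$$\psi_{\mu,x}=\Big[\phi_\mu\big(\sqrt{R_\mu(x)}\;\cdot\,\big)\Big]_{R_{\mu+1}(x)-C_b}.$$

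Define $K^{(1)}=Q^{(1)}$, $K^{(\mu+1)}(x,x)=R_{\mu+1}(x)$, and

$$K^{(\mu+1)}(x,x')=C_b+\langle\psi_{\mu,x},\psi_{\mu,x'}\rangle_\rho\qquad(x\ne x'),$$

where $\rho$ is the correlation of $x$ and $x'$ under $K^{(\mu)}$.

Each $K^{(\mu+1)}$ is a Gram matrix plus a nonnegative diagonal matrix, so the recursion is well defined. The entry $K^{(\mu)}(x,x')$ depends only on $R(x)$ and $R(x')$. Hence **the restrictions of the clipped recursion to disjoint sets of inputs are independent.**

A process with conditional covariance $K^{(\mu)}$ can be written as

$$G\big(x,R(x)\big)+\sqrt{\nu\big(x,R(x)\big)}\,Z_x .\tag{2}$$

Here $G$ is a Gaussian process with a deterministic kernel, $\nu\ge0$ is deterministic, the $Z_x$ are standard normal, and $G$, the paths and the $Z_x$ are independent. This is clear for $\mu=1$. To pass to the next layer, standardise (2), apply $\psi_{\mu,x}$ and average over $Z_x$. The second moment function of the result, plus $C_b$, is the next kernel, and Jensen's inequality shows that the next $\nu$ is nonnegative.

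### 2.3 The main theorem

Variances may have any order of magnitude, so we measure errors in a scale free way. Let $d(s,t)=|s-t|/(s+t)$ with $d(0,0)=0$. This is a metric on $[0,\infty)$. For covariance matrices with positive diagonals, and correlations denoted by $\operatorname{cor}$, let

$$\Delta(\Sigma,\Sigma')=\max_a d(\Sigma_{aa},\Sigma'_{aa})+\max_{a,b}\big|\operatorname{cor}_{ab}\Sigma-\operatorname{cor}_{ab}\Sigma'\big| .$$

**Definition 3 (Separation and amplification).** A covariance matrix is *$\lambda$-separated* if $|\operatorname{cor}_{ab}|\le1-\lambda$ for all $a\ne b$. The *amplification ratio* of a network is

$$\Theta=\max_{1\le\mu\le D}\ \frac1{\sqrt{H_\mu}}\prod_{\nu=\mu+1}^D\log H_\nu .$$

**Theorem 4.** *For each $\lambda\in(0,1]$ there is a constant $C$, depending only on $\lambda$, with the following property. Take any network as above and any $p$ distinct inputs. Let $\mathcal S$ be the event that $Q^{(1)},\dots,Q^{(D)}$ are $\lambda$-separated on these inputs. Then the network and the clipped recursion can be coupled so that*

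$$\mathbb E\Big[\mathbf 1_{\mathcal S}\max_{\mu\le D+1}\Delta\big(Q^{(\mu)},K^{(\mu)}\big)\Big]\le C^Dp^3\,\Theta^{\lambda/16}.$$

The proof is given in Section 4.

### 2.4 Consequences for limits and posteriors

Now take a sequence of networks indexed by $n$, on a countable input set $\mathcal X$. The widths, the depth and the nonlinearities may all depend on $n$. Convergence of processes means convergence of finite-dimensional distributions.

**Definition 5.** The sequence is *balanced* if $\Theta^{1/D}\to0$. It is *non-collapsing* if, for all $x\ne x'$,

$$\lim_{\lambda\to0}\limsup_n\Pr\Big(\max_{\mu\le D}\big|\operatorname{cor}_{xx'}Q^{(\mu)}\big|>1-\lambda\Big)=0 .$$

At fixed depth, polynomially related widths tending to infinity are balanced. A common width $H\to\infty$ is balanced whenever $D\le(\frac12-\epsilon)\log H/\log\log H$ for a fixed $\epsilon>0$.

To interpret the second condition, let $t_\mu=Q^{(\mu)}(x,x)+Q^{(\mu)}(x',x')-2Q^{(\mu)}(x,x')$. Expanding a $2\times2$ determinant gives

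$$1-\big(\operatorname{cor}_{xx'}Q^{(\mu)}\big)^2\ \ge\ \frac{C_b\,t_\mu}{Q^{(\mu)}(x,x)\,Q^{(\mu)}(x',x')}.\tag{3}$$

So at fixed depth there is no collapse if each hidden activation has a limit in distribution that almost surely takes different values at different inputs.

Under both conditions, Theorem 4 with $\lambda$ decreasing slowly gives couplings for which, on any finite set of inputs,

$$\max_\mu\Delta\big(Q^{(\mu)},K^{(\mu)}\big)\to0\quad\text{in probability.}\tag{4}$$

**Corollary 6 (Continuous limits are Gaussian).** *Let $\mathcal X$ have no isolated points. If the outputs of a balanced, non-collapsing sequence converge to a process that is continuous in probability, then that process is Gaussian.*

*Proof.* Tightness of the outputs implies tightness of $Q^{(D+1)}$. Along a subsequence it converges to some $Q$, and the limit process is conditionally $\mathcal N(0,Q)$. By (4), the restrictions of $Q$ to disjoint sets are independent.

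Fix $x,y$, possibly equal, and take $x_k\to x$ and $y_k\to y$ outside $\{x,y\}$. Continuity in probability forces the conditional variances of the increments to tend to zero in probability. By Cauchy–Schwarz, $Q(x_k,y_k)\to Q(x,y)$ in probability. Every term of this sequence is independent of $Q(x,y)$. Thus $Q(x,y)$ is independent of itself, and so is constant. ∎

**Corollary 7 (No representation learning at new inputs).** *Take a balanced, non-collapsing sequence and disjoint finite input sets $\mathcal A,\mathcal B$. Suppose that the outputs on $\mathcal A$ are tight. Let $\ell$ be a bounded continuous likelihood of these outputs with $\liminf_n\mathbb E\ell>0$. Let $\Psi_n$ be functions of $(Q^{(\mu)}|_{\mathcal B})_{\mu\le D+1}$ that are bounded by one and 1-Lipschitz for $\max_\mu\Delta$. Then the posterior and prior expectations of $\Psi_n$ differ by $o(1)$.*

*Proof.* Let $\bar\ell(\Sigma)$ be the mean of $\ell$ under $\mathcal N(0,\Sigma)$, which is bounded and continuous. The posterior expectation is $\mathbb E[\bar\ell(Q^{(D+1)}|_{\mathcal A})\Psi_n]/\mathbb E\ell$. By (4) and tightness we may replace $Q$ by $K$ at a cost of $o(1)$. The two factors in the numerator are then independent. ∎

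Training data can therefore alter the variance paths of the training inputs, but these alterations do not extend to any other input.

## 3 Specific nonlinearities

The next result treats three cases: finite variance with a margin, infinite variance, and the boundary between them. Its proof is in Appendix B.

**Proposition 8.**

*(a) Fix the depth and the nonlinearities. Suppose that for each $x$ and each $\mu\le D$ we have $\mathbb E\phi_\mu(\sqrt qZ)^2<\infty$ for some $q>K_0^{(\mu)}(x,x)$. Then, for all widths tending to infinity, the output converges to the centred Gaussian process with kernel $K_0^{(D+1)}$.*

*(b) Let $D=1$, $H_1\to\infty$ and $\phi_1=c_n\phi$, where $\mathbb E\phi(f^{(1)}_1(x))^2=\infty$ for every $x\in\mathcal X$. Then every limit of the output has the form $b+\zeta_x$, where $b\sim\mathcal N(0,C_b)$ and the $\zeta_x$ are all independent.*

*(c) There are an input and fixed smooth nonlinearities $\phi_1,\phi_2,\phi_3$ for which the sequential limit, $H_1\to\infty$ then $H_2\to\infty$ then $H_3\to\infty$, is Gaussian, but $|f(x)|\to\infty$ in probability when $H_1=H_2=H_3\to\infty$.*

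Part (a) is a small extension of known results, included for comparison. For an instance of (b), take the example of Matthews et al., the normal distribution function followed by the Cauchy quantile function. On inputs with $Q^{(1)}(x,x)=1$, and with $c_n=H_1^{-1/2}$, the limit is a random constant plus Cauchy white noise. This contrasts with the dependent stable processes produced by heavy tailed weights. Part (c) shows that the sequential and simultaneous limits can disagree.

## 4 Proof of the main theorem

We begin with an outline. At each input we split the activity into a bounded bulk and a rare remainder. Two separated inputs almost never use their remainders at the same unit, so off-diagonal covariances see only the bulk (Lemma 10). The diagonal entries need not concentrate. They can, however, be replaced by independent variables with a relative error of order $H^{-1/2}$ (Lemma 11). This is the main step, and its precision is what gives the sharp threshold. Finally, a layer of width $H$ magnifies a relative error by at most a multiple of $\log H$, whatever its nonlinearity (Lemma 12).

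In this section and Appendix A, $C$ depends only on $\lambda$ and may change from line to line. We use hypercontractivity in its two-function form.

**Theorem 9 (Nelson, 1973).** *For all Borel $u,v$ we have $\langle|u|,|v|\rangle_\rho\le\|u\|_{1+|\rho|}\|v\|_{1+|\rho|}$.*

For $|\rho|\le1-\lambda$ we may use the exponent $2-\lambda$. The theorem and Hölder's inequality give, respectively,

$$\langle u,v\rangle_\rho\le s^{1+\lambda/2}\quad\text{if }0\le u,v\le1\text{ have means at most }s\le1,\tag{5}$$

$$\|u\|_{2-\lambda}\le s^{\lambda/4}\|u\|_2\quad\text{if }\Pr(u(Z)\ne0)\le s\le 1.\tag{6}$$

For a layer of width $h$, put $\kappa=h^{-1+\lambda/4}$ and $\alpha=h^{-\lambda/8}$. Then

$$(h\kappa)^{-1/2}=\alpha,\qquad h\kappa^{1+\lambda/2}\le\alpha,\qquad\kappa^{\lambda/4}\le\alpha .\tag{7}$$

The *bulk* $\bar\psi$ of a function $\psi$ is defined as follows. If $\Pr(\psi(Z)\ne0)\le\kappa$, set $\bar\psi=0$. Otherwise clip $\psi$ at a level $\tau>0$ that solves $\mathbb E\min(1,\psi(Z)^2/\tau^2)=\kappa$. In both cases, with $m=\|\bar\psi\|_2^2$,

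$$\bar\psi^2\le m/\kappa,\qquad\Pr(\psi\ne\bar\psi)\le\kappa,\qquad\Pr(\psi^2>m/s)\le s\ \text{ for all }s\ge\kappa .\tag{8}$$

The last bound follows from the second and Markov's inequality for $\bar\psi^2$.

**Lemma 10 (Cross terms).** *Let $(Z_j,Z_j')_{j\le h}$ be independent standard normal pairs with correlation $\rho$, where $|\rho|\le1-\lambda$. Let $S,S',T$ be the averages over $j$ of $\psi(Z_j)^2$, $\psi'(Z_j')^2$ and $\psi(Z_j)\psi'(Z_j')$, for Borel functions $\psi,\psi'$.*

*(a) With probability at least $1-C\alpha$, we have $|T-\langle\bar\psi,\bar\psi'\rangle_\rho|\le C\alpha^{1/2}\sqrt{SS'}$.*

*(b) Let $\tilde S,\tilde S'$ have the laws of $S,S'$ respectively, with any joint law. With probability at least $1-C\alpha$,*

$$\big|\langle[\psi]_{\tilde S},[\psi']_{\tilde S'}\rangle_\rho-\langle\bar\psi,\bar\psi'\rangle_\rho\big|\le C\alpha^{1/4}\sqrt{\tilde S\tilde S'} .$$

**Lemma 11 (Decoupling).** *Let $Z_1,\dots,Z_h$ be independent centred Gaussian vectors in $\mathbb R^p$ with a common $\lambda$-separated covariance and unit variances. Let $S_a=h^{-1}\sum_j\psi_a(Z_{ja})^2$ for Borel $\psi_a$, and let $h^{-\lambda/16}\le\eta\le\frac12$. Then $(S_a)$ can be coupled with independent variables $(S_a^*)$, having the same marginals, so that with probability at least $1-Cp^3\eta$,*

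$$d(S_a,S_a^*)\le C\eta^{-9/\lambda}h^{-1/2}\quad\text{for all }a.\tag{9}$$

**Lemma 12 (Stability).** *Let $\Sigma,\Sigma'$ be $\lambda$-separated covariance matrices of order one or two. Let $L(\Sigma)$ be the random matrix (1) produced by a layer of width $h$, with any nonlinearity, whose activations have covariance $\Sigma$. There is a coupling with*

$$\mathbb E\,\Delta\big(L(\Sigma),L(\Sigma')\big)\le C\,\Delta(\Sigma,\Sigma')\log h+C/h .$$

The three lemmas are proved in Appendix A.

*Proof of Theorem 4.* Label the inputs $1,\dots,p$ and put $\eta=\Theta^{\lambda/16}$. Since $\Delta\le3$, we may assume that $\eta\le\frac12$. Since $\Theta\ge H_\mu^{-1/2}$, we have $\eta\ge H_\mu^{-\lambda/32}$ for every $\mu$.

**The coupling.** Suppose that the covariances and variance paths have been built up to index $\mu$, and condition on this past. If $Q^{(\mu)}$ is not $\lambda$-separated, advance the network and all the paths independently.

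Otherwise draw the next layer, and write $Q^{(\mu+1)}_{aa}=C_b+S_a$. Couple $(S_a)$ to independent $(S_a^*)$ by Lemma 11, and say that step $\mu$ *fails* if (9) does not hold. The variable $C_b+S_a^*$ has the law of $L(Q^{(\mu)}_{aa})$. Independently for each $a$, use Lemma 12 to couple it to a variable $R_{\mu+1}(a)$ with the law of $L(R_\mu(a))$. These constructions can all be made Borel in the conditioning variables.

Given the past, $Q^{(\mu+1)}$ has the correct law, and the $R_{\mu+1}(a)$ are independent with the correct laws. We have therefore coupled the network to $p$ independent variance paths.

Let $\mathcal G_\mu$ be the event that $Q^{(\nu)}$ is $\lambda$-separated for all $\nu\le\min(\mu,D)$ and no step before $\mu$ fails. These events decrease in $\mu$, and

$$\Pr(\mathcal S\setminus\mathcal G_{D+1})\le CDp^3\eta .\tag{10}$$

**Variances.** Let $\delta_\mu=\max_a\mathbb E[d(Q^{(\mu)}_{aa},R_\mu(a));\mathcal G_\mu]$, so that $\delta_1=0$. Adding $C_b$ to both arguments does not increase $d$. The triangle inequality therefore gives

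$$\delta_{\mu+1}\le C\delta_\mu\log H_\mu+C\eta^{-9/\lambda}H_\mu^{-1/2}.$$

Iterating, and using the definition of $\Theta$, we find for all $\mu\le D$ that

$$\delta_\mu\log H_\mu+\delta_{\mu+1}\le C^D\eta^{-9/\lambda}\Theta=C^D\Theta^{7/16}\le C^D\eta .\tag{11}$$

**Correlations.** Fix $a\ne b$ and restrict all matrices to this pair. Let $\rho_\mu$ and $\tilde\rho_\mu$ be the correlations under $Q^{(\mu)}$ and $K^{(\mu)}$. Put $e_\mu=\mathbb E[|\rho_\mu-\tilde\rho_\mu|;\mathcal G_\mu]$, so that $e_1=0$.

Condition on a past in $\mathcal G_\mu$, and write $\mathbb E'$ for the conditional expectation. Let $\psi_a=\phi_\mu(\sqrt{R_\mu(a)}\,\cdot)$, and similarly for $b$. Define

$$N=C_b+\langle\bar\psi_a,\bar\psi_b\rangle_{\rho_\mu},\qquad\Gamma(L)=\min\Big(1,\frac{|L_{ab}-N|}{\sqrt{L_{aa}L_{bb}}}\Big).$$

If $\Gamma(L)<1$ then $|N|\le2\sqrt{L_{aa}L_{bb}}$. It follows that, for all covariance matrices $L,L'$ with positive diagonals,

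$$\Gamma(L')\le\Gamma(L)+C\Delta(L,L'),\tag{12}$$

$$|\operatorname{cor}_{ab}L-\operatorname{cor}_{ab}L'|\le C\big(\Gamma(L)+\Gamma(L')+d(L_{aa},L'_{aa})+d(L_{bb},L'_{bb})\big).\tag{13}$$

Let $\Sigma$ have diagonal $R_\mu(a),R_\mu(b)$ and correlation $\rho_\mu$. Lemma 10(a) gives $\mathbb E'\Gamma(L(\Sigma))\le C\eta$. Lemma 12 and (12) then give

$$\mathbb E'\Gamma(Q^{(\mu+1)})\le C\eta+C\Delta(Q^{(\mu)},\Sigma)\log H_\mu .$$

The left side depends only on the conditional law of $Q^{(\mu+1)}$, so the auxiliary coupling used here need not agree with the one above. On the right, $\Delta(Q^{(\mu)},\Sigma)$ involves only diagonal entries.

We next consider $K^{(\mu+1)}$. Expansion in Hermite polynomials gives $\langle u,v\rangle_\rho=\sum_k\hat u_k\hat v_k\rho^k$. Also $|\rho_\mu^k-\tilde\rho_\mu^k|\le|\rho_\mu-\tilde\rho_\mu|\sum_{i\ge0}|\rho_\mu|^i$. Hence

$$|\langle u,v\rangle_{\rho_\mu}-\langle u,v\rangle_{\tilde\rho_\mu}|\le\lambda^{-1}|\rho_\mu-\tilde\rho_\mu|\,\|u\|_2\|v\|_2 .$$

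Apply this to the two clipped functions in Definition 2. Then apply Lemma 10(b) with $\tilde S=R_{\mu+1}(a)-C_b$ and $\tilde S'=R_{\mu+1}(b)-C_b$. We obtain

$$\mathbb E'\Gamma(K^{(\mu+1)})\le C\eta+C|\rho_\mu-\tilde\rho_\mu| .$$

Now (13) yields $e_{\mu+1}\le C(e_\mu+\eta+\delta_\mu\log H_\mu+\delta_{\mu+1})$. By (11), $e_\mu\le C^D\eta$ for every $\mu$. Summing over layers and pairs of inputs, and adding three times (10), proves the theorem. ∎

## 5 Two ways to avoid Gaussian process behaviour

By Corollary 6, a continuous non-Gaussian limit requires either collapse or an unbalanced shape. Each of them can produce one.

### 5.1 Collapse

Take two hidden layers of width $H$, with $\phi_1(z)=z/H$ and $\phi_2(z)=\sqrt H\,g(Hz)$, where $g\ne0$ is continuous with compact support. The output is

$$b+\sum_j\epsilon_j\,g\big(Hb^{(2)}_j+u_j(x)\big),$$

where the $u_j$ are conditionally independent Gaussian affine functions whose covariance tends to $Q^{(1)}$. The points $Hb^{(2)}_j$ converge to a homogeneous Poisson process. The limit is a locally finite Poisson sum of ridge functions. It is continuous, and it is not Gaussian because its conditional variance is random. In effect, collapse has hidden a narrow layer inside a wide one.

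### 5.2 Amplification

The second route needs no narrow layer.

**Theorem 13.** *Let $\mathcal X$ lie on the unit sphere and let all widths tend to infinity. In each case below there are nonlinearities for which the sequence is non-collapsing and has the stated limit. In each case $\xi$ is a centred Gaussian process, continuous in probability, with $\xi(x)\ne\xi(x')$ almost surely for $x\ne x'$.*

*(a) Let $D\ge2$ be fixed. Suppose that $H_\mu\ge H_1^2$ for $\mu\ge2$ and that $\liminf H_1^{-1/2}\prod_{\mu\ge2}\log H_\mu>0$. The limit is $b+e^{\theta\xi(x)/2}Z_x$ for some $\theta>0$, where $b,\xi$ and the standard normals $Z_x$ are independent and $\xi$ has covariance $e^{2Q^{(1)}}-1$.*

*(b) Suppose that $D=4$ and $\log H_2/\sqrt{H_1}\to\infty$. The limit is the deep Gaussian process $G(\xi(x))$. Here $G$ is independent of $\xi$ and is the Gaussian limit of a one hidden layer ReLU network on $\mathbb R$.*

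*(c) Let all widths equal $H$. A limit of the form in (b) occurs at a depth $D=(\frac12+o(1))\log H/\log\log H$.*

The proof is in Appendix C.

The limit in (a) is the input-dependent noise of Goldberg et al. (1998). Its variances at nearby inputs are dependent, so (4) fails. For $D=2$, every unbalanced sequence of widths tending to infinity has a subsequence covered by (a). Thus $\log H_2=o(\sqrt{H_1})$ is necessary and sufficient for (4) to hold for all non-collapsing choices of nonlinearity. For fixed $D\ge3$ we prove necessity only in the form given in (a).

The limits in (b) and (c) are continuous and non-Gaussian. Part (c) and Corollary 6 together place the critical depth for equal widths at $\frac12\log H/\log\log H$.

## 6 Conclusions

For networks with independent Gaussian weights, bounded variance is not the essential reason for Gaussian process behaviour. If the shape is balanced and the layers keep inputs apart, all remaining randomness in the covariances comes from variables attached independently to each input. No choice of nonlinearity can then give a continuous non-Gaussian limit, or a learnt covariance at new inputs.

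The constructions of Section 5 show where this statement ends, and are not offered as practical priors. We have not classified the limits that arise under collapse, and our posterior result concerns a fixed dataset. Both would be natural subjects for further work.

## Appendix A. Details of the proof of Theorem 4

### A.1 Proof of Lemma 10

We may assume that $\alpha\le\frac14$. Let $\bar S,\bar S',\bar T$ be the averages formed from the bulks. By (7) and (8),

$$\operatorname{Var}\bar S\le\alpha^2m^2,\qquad\operatorname{Var}\bar T\le\alpha^2mm' .$$

Since $S\ge\bar S$, Chebyshev's inequality shows that with probability at least $1-\alpha$,

$$S\ge(1-\sqrt\alpha)\,m\ge m/2,\tag{14}$$

and likewise for $S'$.

(a) Call unit $j$ *large* for $\psi$ if $\psi(Z_j)\ne\bar\psi(Z_j)$, and similarly for $\psi'$. By (5) and (7), the probability that some unit is large for both is at most $\alpha$.

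Let $U=h^{-1}\sum\bar\psi'(Z'_j)^2$, summed over the units large for $\psi$, and define $U'$ symmetrically. Applying (5) to $\mathbf 1\{\psi\ne\bar\psi\}$ and $\kappa\bar\psi'^2/m'$ gives $\mathbb EU\le\kappa^{\lambda/2}m'\le\alpha^2m'$. This bound is trivial if $m'=0$.

Thus, with probability at least $1-C\alpha$, no unit is large for both functions, (14) holds for both, and

$$U\le\alpha m',\qquad U'\le\alpha m,\qquad|\bar T-\mathbb E\bar T|\le\sqrt{\alpha mm'} .$$

On this event Cauchy–Schwarz gives $|T-\bar T|\le\sqrt{SU}+\sqrt{S'U'}$. Since $\mathbb E\bar T=\langle\bar\psi,\bar\psi'\rangle_\rho$, the claim follows.

(b) Suppose that $\tilde S$ and $\tilde S'$ satisfy (14). Both $[\psi]_{\tilde S}$ and $\bar\psi$ are clippings of $\psi$.

If the level of $[\psi]_{\tilde S}$ is at least that of $\bar\psi$, their difference vanishes off $\{\psi\ne\bar\psi\}$ and has $L^2$ norm at most $\sqrt{\tilde S}$. By (6) and (7), its $L^{2-\lambda}$ norm is at most $\alpha\sqrt{\tilde S}$.

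If the level is smaller, then $\|[\psi]_{\tilde S}\|_2^2=\tilde S$, and

$$\|\bar\psi-[\psi]_{\tilde S}\|_2^2\le m-\tilde S\le2\sqrt\alpha\,\tilde S .$$

In either case $\|[\psi]_{\tilde S}-\bar\psi\|_{2-\lambda}\le C\alpha^{1/4}\sqrt{\tilde S}$, and the same holds for $\psi'$. Replace the two arguments of $\langle\cdot,\cdot\rangle_\rho$ one at a time and apply Theorem 9. ∎

### A.2 An entropy inequality

Write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information. The next lemma is a standard consequence of the argument behind Shearer's inequality. We include the proof.

**Lemma 14.** *Let $(X_j,W_j)_{j\le h}$ be independent pairs. Suppose that there is a symbol $\varnothing$ with $\Pr(W_j=\varnothing\mid X_j)\ge1-\varepsilon$ almost surely. Then every discrete function $Y$ of $X$ satisfies $I(Y;W)\le\varepsilon\operatorname{Ent}(Y)$.*

*Proof.* We may assume that $\varepsilon<1$. Let $J$ contain each index independently with probability $\varepsilon$, independently of $X$. By hypothesis, $W$ can be simulated from $(J,X_J)$ with fresh randomness. Hence $I(Y;W)\le I(Y;X_J\mid J)$.

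For $j\notin E$, independence gives $I(Y;X_j\mid X_E)=I(Y,X_E;X_j)$, which increases with $E$. For each fixed $J$, the chain rule therefore gives

$$I(Y;X_J)\le\sum_{j\in J}I(Y;X_j\mid X_1,\dots,X_{j-1}).$$

The average of the right side over $J$ is $\varepsilon I(Y;X)=\varepsilon\operatorname{Ent}(Y)$. ∎

### A.3 Proof of Lemma 11

We split each $S_a$ into bands of decreasing probability. At the required precision, a band of probability $s$ carries $O(\log(1/s))$ nats. Lemma 14 will show that it shares only a fraction $O(ps^{\lambda/2})$ of them with the bands that are at least as rare.

**Bands.** Let $m_a=\|\bar\psi_a\|_2^2$ and $s_i=2^{-i}\eta^{8/\lambda}$. The assumption on $\eta$ gives $2\kappa\le s_0\le\frac12$. Let $k$ be the largest index with $s_k\ge2\kappa$, so that $s_k<4\kappa$. Put $\varepsilon_i=4ps_i^{\lambda/2}$.

Writing $(Z_a)_a$ for the vector of a generic unit, define subsets of $\mathbb R$ by $F_{a,0}=\{\psi_a^2>2m_a/s_0\}$ and, for $i<k$,

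$$F_{a,i+1}=\Big\{\psi_a^2>\frac{2m_a}{s_{i+1}}\Big\}\cup\Big\{z\in F_{a,i}:\ \Pr\big(Z_b\in F_{b,i}\text{ for some }b\ne a\mid Z_a=z\big)>\varepsilon_i\Big\}.$$

These sets decrease in $i$. We claim that $\Pr(Z_a\in F_{a,i})\le s_i$. For $i=0$ this follows from (8). In the inductive step, (8) bounds the probability of the first set by $s_{i+1}/2$. Markov's inequality and (5) bound that of the second by $ps_i^{1+\lambda/2}/\varepsilon_i=s_{i+1}/2$.

Now write

$$S_a=B_a+\sum_{i<k}T_{a,i}+V_a ,$$

where $B_a$, $T_{a,i}$ and $V_a$ collect the units with $Z_{ja}$ outside $F_{a,0}$, in $F_{a,i}\setminus F_{a,i+1}$, and in $F_{a,k}$ respectively. On band $i$ we have $\psi_a^2\le4m_a/s_i$. Therefore

$$\operatorname{Var}B_a\le\frac{4m_a^2}{hs_0^2},\qquad\operatorname{Var}T_{a,i}\le\frac{16m_a^2}{hs_i}.\tag{15}$$

Let $Y_{a,i}$ be the integer part of $(T_{a,i}-\mathbb ET_{a,i})\sqrt h/(m_as_i)$. If $m_a=0$, then $B_a$ and $T_{a,i}$ vanish and we set $Y_{a,i}=0$. By (15), $\mathbb E|Y_{a,i}|\le1+4s_i^{-3/2}$. Comparison with a two-sided geometric law gives $\operatorname{Ent}(Y_{a,i})\le C\log(2/s_i)$.

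**Near independence of the bands.** Fix $(a,i)$. Let $X_j=Z_{ja}$ if this lies in $F_{a,i}\setminus F_{a,i+1}$, and $X_j=\varnothing$ otherwise. Let $W_j$ list all pairs $(b,Z_{jb})$ with $b\ne a$ and $Z_{jb}\in F_{b,i}$, together with $(a,Z_{ja})$ if $Z_{ja}\in F_{a,i+1}$.

If $X_j\ne\varnothing$, the list is nonempty with conditional probability at most $\varepsilon_i$, by the definition of $F_{a,i+1}$. If $X_j=\varnothing$, this probability is at most $ps_i/(1-s_i)\le\varepsilon_i$. Since $Y_{a,i}$ is a function of $X$, Lemma 14 gives

$$I(Y_{a,i};W)\le C\varepsilon_i\log(2/s_i).$$

The lists $W$ determine the vector $V$ and every other $Y_{b,i'}$ with $i'\ge i$. Order the $Y_{a,i}$ by increasing $i$ and place $V$ last. By the chain rule, the relative entropy of their joint law with respect to the product of the laws of the individual $Y_{a,i}$ and the law of $V$ is at most

$$Cp\sum_i\varepsilon_i\log(2/s_i)\le Cp^2s_0^{\lambda/4}=Cp^2\eta^2 .$$

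By Pinsker's inequality, the total variation distance is at most $Cp\eta$.

**The rarest values.** Let $Z^*$ be an $h\times p$ array of independent standard normals. Define starred quantities from it using the same sets $F_{a,i}$.

For one unit, consider the vector $(\psi_a(Z_a)^2\mathbf 1\{Z_a\in F_{a,k}\})_a$. Its two versions have the same marginals. In either version, two given coordinates are both nonzero with probability at most $\pi=s_k^{1+\lambda/2}$, by (5). The part of its law on which only coordinate $a$ is nonzero is therefore the nonzero part of marginal $a$, less a measure of mass at most $p\pi$. It follows that the two versions are within total variation distance $3p^2\pi$.

Hence $V$ is within $3p^2h\pi\le Cp^2\alpha\le Cp^2\eta$ of $V^*$, whose coordinates are independent.

**Conclusion.** The family $(Y_{a,i},V_a)_{a,i}$ is now within $Cp^2\eta$ of the product of its one-dimensional marginals. The same holds for each subfamily with $a$ fixed. The starred family consists of independent copies of these $p$ subfamilies, so it is within $Cp^3\eta$ of the same product law.

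We can therefore couple $Z$ and $Z^*$ so that the two families agree with probability at least $1-Cp^3\eta$. When they agree,

$$|S_a-S_a^*|\le|B_a-B_a^*|+m_ah^{-1/2}\sum_is_i .$$

Outside a further event of probability $Cp\eta$, for every $a$, (15) gives $|B_a-B_a^*|\le4m_a/(s_0\sqrt{h\eta})$ and (14) gives $m_a\le2S_a^*$. Since $s_0^{-1}\eta^{-1/2}\le\eta^{-9/\lambda}$, this proves (9). ∎

### A.4 Proof of Lemma 12

Put $\delta=\Delta(\Sigma,\Sigma')$. We may assume that $\delta$ is below a small constant depending on $\lambda$. Change coordinates so that $\Sigma'$ becomes the identity. By separation, $\Sigma$ becomes $\mathrm{Id}+E$ with $\|E\|\le C\delta\le\frac12$.

On the ball $|z|^2\le6\log h$, the logarithm of the ratio of the two Gaussian densities is at most $\gamma=C\delta\log h$ in absolute value. Each law gives mass at most $h^{-2}$ to the complement of the ball.

Couple the two activation vectors of each unit maximally, independently over units. Let $J$ be the set of units at which they differ. Condition on all the activations of one layer, and suppose that they lie in the ball. Each unit then belongs to $J$ with probability at most $\gamma$. So, for each input $a$, the share

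$$\sum_{j\in J}\phi(z_{ja})^2\Big/\sum_{j\le h}\phi(z_{ja})^2\qquad(0/0=0)$$

has conditional mean at most $\gamma$, whatever the values of $\phi$.

Let $\sigma$ be the largest share over both layers and all inputs. Then $\mathbb E\sigma\le4\gamma+4/h$. The units outside $J$ contribute equally to $L=L(\Sigma)$ and $L'=L(\Sigma')$. Cauchy–Schwarz therefore gives

$$|L_{ab}-L'_{ab}|\le\sigma\Big(\sqrt{L_{aa}L_{bb}}+\sqrt{L'_{aa}L'_{bb}}\Big)\quad\text{for all }a,b.$$

This implies $\Delta(L,L')\le C\sigma$. ∎

## Appendix B. Proof of Proposition 8

(a) Fix finitely many inputs and suppose that $Q^{(\mu)}\to K_0^{(\mu)}$ in probability. Take the largest of the corresponding values of $q$. For variances in $[C_b,q]$, the normal density is at most $\sqrt{q/C_b}$ times that of $\mathcal N(0,q)$.

Approximate $\phi_\mu$ in $L^2(\mathcal N(0,q))$ by a bounded continuous function. By Cauchy–Schwarz, this changes $Q^{(\mu+1)}$ by arbitrarily little in conditional $L^1$, uniformly over such variances. It also changes $K_0^{(\mu+1)}$ by arbitrarily little. For a bounded continuous function, the inductive step follows from Chebyshev's inequality and continuity.

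(b) With one hidden layer, the sequence is balanced and non-collapsing. The empirical mean of $\phi^2$ diverges, so tightness of the output forces $c_n\to0$. Let $\psi=\phi(\sqrt{Q^{(1)}(x,x)}\,\cdot)$. For any $M$, (6) gives

$$\|\psi_{1,x}\|_{2-\lambda}\le|c_n|M+\Pr(|\psi(Z)|>M)^{\lambda/4}\sqrt{R_2(x)} .$$

Since $R_2(x)$ is tight, the left side tends to zero in probability. By Theorem 9, the off-diagonal entries of $K^{(2)}$ tend to $C_b$. Its diagonal entries are independent, so (4) gives the claim.

(c) Fix an input and write $q_\mu=K_0^{(\mu)}(x,x)$. Let $\psi(z)=e^{z^2/4}(1+z^2)^{-1/2}$, which has finite $L^2$ norm. Take

$$\phi_1=\psi(\cdot/\sqrt{q_1}),\qquad\phi_2=\cos,\qquad\phi_3=\psi(\cdot/\sqrt{q_3}).$$

All the $q_\mu$ are finite. By continuity and the law of large numbers, the sequential limit is $\mathcal N(0,q_4)$.

Now let all widths equal $H$, and put $T=\sqrt{2\log H}$. With probability tending to one, all standardised first layer activations lie in $[-T,T]$. Restricting $\psi^2$ to this interval lowers its mean by $(c+o(1))/T$, where $c>0$. The restricted average has variance at most

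$$H^{-1}\int_{-T}^Te^{z^2/2}(1+z^2)^{-2}\,dz=O(T^{-5}).$$

Hence $Q^{(2)}=q_2-(c+o_P(1))/T$. The function $\mathbb E\cos^2(\sqrt qZ)=(1+e^{-2q})/2$ has negative derivative. It follows that $Q^{(3)}=q_3(1+\delta)$, where $\delta=(c'+o_P(1))/T$ and $c'>0$.

In the third layer, keep only the units whose standardised activations lie in $[T/4,T/2]$. With probability tending to one, their contribution to $Q^{(4)}$ has conditional mean at least $c''e^{\delta T^2/32}/T$, which diverges. Each retained squared activity is at most $H^{1/2}$, so the conditional variance is at most $H^{-1/2}$ times that mean. Thus $Q^{(4)}\to\infty$ in probability. ∎

## Appendix C. Proof of Theorem 13

Put $q=C_b+1$, which is the first layer variance on the sphere, and define

$$\chi_A(z)=\exp\big(\sqrt{A/2}\,z-Aq/2\big).$$

Let $z,z'$ be centred and jointly Gaussian, with variances $q+s$ and $q+s'$, and let $t=\mathbb E(z-z')^2$. Direct calculation gives

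$$\mathbb E\chi_A(z)^2=e^{As},\qquad\frac{\mathbb E\chi_A(z)^4}{(\mathbb E\chi_A(z)^2)^2}=e^{2A(q+s)},\qquad\mathbb E\chi_A(z)\chi_A(z')=e^{A(s+s')/2-At/4}.\tag{16}$$

A layer with this nonlinearity therefore multiplies small deviations from $q$ by $A$. If its width is $h$, and if $s\le q$ and $A\le\log h/(12q)$, then the average of $\chi_A^2$ has relative standard deviation at most $h^{-1/3}$.

Write $s_\mu(x)=Q^{(\mu)}(x,x)-q$. In all three cases we take $\phi_1=\chi_1$. By the central limit theorem, $\sqrt{H_1}\,s_2$ converges to a Gaussian process $\xi_1$ with covariance $e^{2Q^{(1)}}-1$. For distinct inputs, $t_2$ converges to a positive constant.

**Part (a).** For $\mu\ge2$ take $\phi_\mu=\chi_{A_\mu}$ with $A_\mu=\min(\log H_\mu/(12q),B)$. Choose $B$ so that $\prod_{\mu\ge2}A_\mu=\theta\sqrt{H_1}$. This is possible for small fixed $\theta$ and large $n$, and every $A_\mu$ then tends to infinity.

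By (16) and $H_\mu\ge H_1^2$,

$$s_{\mu+1}=e^{A_\mu s_\mu}\big(1+O_P(H_1^{-2/3})\big)-1 .$$

By induction, $s_\mu=A_2\cdots A_{\mu-1}\big(s_2+o_P(H_1^{-1/2})\big)=o_P(1)$ for $2\le\mu\le D$. Consequently $Q^{(D+1)}(x,x)$ converges, jointly in $x$, to $C_b+e^{\theta\xi_1(x)}$.

By the last identity in (16) and Markov's inequality, the off-diagonal entries of $Q^{(\mu)}$ tend to $C_b$ for $\mu\ge3$. This gives both non-collapse and the stated limit.

**A read-out for parts (b) and (c).** Suppose that some layer $\mu$ has $s_\mu=\gamma\hat\xi_n$, where $\gamma\to0$ and $\hat\xi_n$ converges to $\xi$. Suppose also that $t_\mu$ is bounded away from zero in probability for distinct inputs, and that $\gamma\log H_\mu\to\infty$.

Put $A=\log H_\mu/(12q)$ and $\Lambda=A\gamma$, so that $\Lambda\to\infty$. Complete the network with

$$\phi_\mu=e^{\Lambda^2/2}\chi_A,\qquad\phi_{\mu+1}(z)=\frac{\log z^2-\Lambda^2}{\Lambda},\qquad\phi_{\mu+2}(z)=\max(z,0),$$

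setting $\phi_{\mu+1}(0)=0$. By (16),

$$Q^{(\mu+1)}(x,x)=\exp\big(\Lambda^2+\Lambda\hat\xi_n(x)+o_P(1)\big),$$

and the correlations of $Q^{(\mu+1)}$ tend to zero.

Unit $j$ of layer $\mu+1$ therefore has activity $\hat\xi_n(x)+(\log Z_j^2+o_P(1))/\Lambda$. Here $Z_j$ is its standardised activation, and the $o_P(1)$ term is common to all units. Since $\mathbb E(\log Z^2)^2<\infty$,

$$Q^{(\mu+2)}(x,x')=C_b+\hat\xi_n(x)\hat\xi_n(x')+o_P(1).$$

In the limit this is the first layer covariance of a network with scalar input $\xi(x)$. The output thus converges to $G(\xi(x))$, and (3) shows that the last layer does not collapse. The conditional variance of the limit is $C_b+(C_b+\xi(x)^2)/2$. This is random, so the limit is not Gaussian.

**Part (b).** Apply the read-out with $\mu=2$, $\gamma=H_1^{-1/2}$ and $\xi=\xi_1$.

**Part (c).** Let $k$ be the largest integer with $\gamma:=k!/\sqrt H\le(\log\log H)^{-1/2}$. By Stirling's formula, $k\sim\frac12\log H/\log\log H$. By maximality,

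$$\gamma\log H\ge\frac{\log H}{(k+1)\sqrt{\log\log H}}\to\infty .$$

Take $\phi_\mu=\chi_\mu$ for $\mu\le k$. Then

$$s_{\mu+1}=e^{\mu s_\mu}-1+H^{-1/2}\zeta_\mu ,$$

where $\zeta_\mu$ is conditionally centred. Put $y_\mu=\sqrt H\,s_{\mu+1}/\mu!$, so that $y_0=0$. Fix $M$ and finitely many inputs, and stop when some $|y_\mu(x)|$ exceeds $M$. Before stopping we have $|\mu s_\mu|\le M\gamma=o(1)$. For large $H$, (16) then gives

$$y_\mu-y_{\mu-1}=\frac{\zeta_\mu}{\mu!}+O\Big(\frac{M^2\mu!}{\sqrt H}\Big),\qquad\operatorname{Var}(\zeta_\mu\mid\text{past})\le2e^{2q\mu}.$$

The error terms sum to $o(1)$, and $\sum_\mu e^{2q\mu}/\mu!^2<\infty$. By Doob's inequality, the probability of stopping is $O(M^{-2})$ for large $H$. The same variance bound shows that the layers after a large fixed index contribute little to $y_k$.

For any fixed number of layers, the conditional central limit theorem shows that the $\zeta_\mu$ converge jointly to independent Gaussian processes $\xi_\mu$ with covariances $\exp(2\mu K_0^{(\mu)})-1$. Hence $y_k$ converges to

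$$\xi=\sum_{\mu\ge1}\frac{\xi_\mu}{\mu!}.$$

The series converges in $L^2$ uniformly in $x$, so $\xi$ is continuous in probability. Its increments are non-degenerate because those of $\xi_1$ are.

It remains to check separation. Before stopping, every entry of $Q^{(\mu+1)}$ with $\mu\le k$ has conditional variance at most $H^{-1+o(1)}$. With probability tending to one, all of these entries are within $H^{-1/4}$ of their conditional means. Then, uniformly in $\mu\le k$,

$$t_{\mu+1}=2\big(1-e^{-\mu t_\mu/4}\big)+o(1)\ge\min(\mu t_\mu/4,1)-o(1).$$

The first eight values of $t_\mu$ have positive limits, and $\mu/4\ge2$ from then on. So $t_\mu$ stays bounded away from zero, and (3) rules out collapse. Since $s_{k+1}=\gamma y_k$, the read-out applies at layer $k+1$. The total depth is $D=k+3$. ∎
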